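# Limited-Memory BFGS on Moreau-Smoothed Problems: A Sharp Threshold for Overcoming Low-Rank Ill-Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing $r$ linear constraints with parameter $\eta$ creates $r$ Hessian eigenvalues of order $1/\eta$. One expects L-BFGS to neutralize them once its memory $p$ is large compared with $r$. We show that, in the worst case, the deciding quantity is how often curvature pairs are discarded. Let pairs be discarded $b$ at a time, so that $b=1$ is classical L-BFGS. (I) If $b>r$, then with a constant seed matrix and any Wolfe line search, the method converges on smooth strongly convex problems at a global linear rate independent of $\eta$ and of the dimension. A variant has a similar guarantee for nonconvex objectives with inexact gradients, including zeroth-order estimates. (II) If $b\le r$, then for every memory size the time needed to halve the optimality gap is unbounded as $\eta\to0$. For classical L-BFGS a single constraint suffices. For every $p$, with or without the usual scaling, there is an objective whose Hessian is uniformly as close as we like to $\mathrm{diag}(1+1/\eta,1,\dots,1)$ and on which the convergence factor under exact line search is at least $e^{-4(p+1)\eta}$. Thus, with one constraint, discarding two pairs every second iteration instead of one pair per iteration lowers the worst-case complexity from $\Theta(\eta^{-1}\log(1/\epsilon))$ to $\mathcal O(\log(1/\epsilon))$.

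## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ h(x)\triangleq f(x)+\tfrac1{2\eta}\|Cx\|^2,\qquad \operatorname{rank}C\le r, \tag{1.1}$$

where $f$ has a Lipschitz gradient and $\eta>0$ is small. If the rows of $C$ are orthonormal, the second term is the Moreau envelope of the indicator of $\mathcal X\triangleq\ker C$. In general it is a sum of Moreau envelopes of hyperplanes. Affine constraints reduce to this form by a translation. Problem (1.1) is a basic model of an objective that is ill-conditioned in only a few directions. We ask when limited-memory BFGS (L-BFGS) is insensitive to those directions. Related work is reviewed below and in Table 1.

**Table 1.** Guarantees in the presence of $r$ eigenvalues of order $1/\eta$.

| Work | Method | Objective | Line search | Dependence on $\eta$ |
|---|---|---|---|---|
| Nocedal [19], Kolda et al. [12] | L-BFGS | quadratic | exact | none |
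| Luenberger [16] | conjugate gradients, restarted every $r+1$ steps | quadratic, or local | exact | none |
| Liu and Nocedal [15] | L-BFGS | strongly convex | Wolfe | at most a power of $1/\eta$ |
| Jin et al. [10] | full BFGS | strongly convex | Wolfe | logarithmic initial phase |
| **Theorem 3.4** | L-BFGS, $b>r$ | strongly convex | Wolfe | **none** |
| **Theorem 4.1** | classical L-BFGS, any $p$, $r=1$ | almost quadratic | exact | **at least $1/(4(p+1)\eta)$** |

*(a) Quadratic objectives.* On a quadratic, L-BFGS with exact line search generates the conjugate gradient iterates, whatever its memory [12, 19]. Hence $r$ large eigenvalues cost at most $r$ extra steps. Luenberger [16] applied this fact to penalty functions by restarting conjugate gradients every $r+1$ steps. His result is the closest predecessor of our upper bound. It rests on residual polynomials, which are unavailable for a nonquadratic objective far from the solution or under an inexact line search.

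*(b) Global rates.* The L-BFGS rates in [15, 17, 23] come from eigenvalue bounds that involve the full condition number and deteriorate as the memory grows. For full BFGS, the trace and determinant arguments of Powell [22] and Byrd and Nocedal [4] give explicit rates [10]. After a change of variables, these bounds allow (1.1) an initial phase of order $r\log(1/\eta)$. Kelner et al. [11] design gradient methods with logarithmic dependence on the separation of scales for objectives that split orthogonally.

*(c) Slow convergence.* Akaike [1] and Forsythe [8] studied the two-cycles of steepest descent and restarted conjugate gradients. Crowder and Wolfe [5] and Powell [21] showed that a wrong initial direction can make conjugate gradients merely linear on a quadratic. This corresponds to L-BFGS with one preloaded pair and is the closest predecessor of our lower bound. Further worst-case examples for nonlinear conjugate gradients appear in [7]. Asl and Overton [2] proved that scaled L-BFGS with one pair can fail on a nonsmooth convex function.

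*Motivation.* Marrinan, Shanbhag and Yousefian [18] apply a damped zeroth-order L-BFGS scheme to a Moreau-smoothed problem. The smoothing parameter must be small for the output to be nearly feasible, and their iteration bound grows like $\eta^{-4}$. They suggest that a larger memory helps against ill-conditioning, while noting that their bounds do not display this benefit. We take up the underlying question about L-BFGS itself.

> **Goal.** *Determine exactly when a limited memory makes the convergence of BFGS on (1.1) independent of $\eta$.*

*Outline and contributions.* Section 2 defines L-BFGS with block length $b$. Sections 3 and 4 prove the two sides of the threshold, and Section 5 lists what remains open.

(A) *Long blocks.* For $b>r$, we bound the time needed to halve the optimality gap independently of $\eta$ and $n$. A memory of $r$ pairs is enough. For $b\ge2r$, the bound is polynomial in the memory and in the conditioning of $f$. The method sees only values and gradients of $h$. The underlying inequality also applies to the nonsmooth nonconvex stochastic setting of [18] with linear constraints.

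(B) *Short blocks.* For $b\le r$, no such bound exists, whatever the memory. For classical L-BFGS we determine the exact order $\eta^{-1}$. The examples start with an empty memory and allow the standard scaling. When $b=1$, they are slow from an open set of starting points.

**Notation.** Norms are Euclidean or spectral, and $\preceq$ is the Loewner order. The orthogonal projector onto a subspace $E$ is $P_E$. The space of symmetric $b\times b$ matrices is $\mathbb S^b$. A vector $v$ is *cyclic* for a symmetric matrix $M$ if $v,Mv,M^2v,\dots$ span the space. Equivalently, $M$ has simple eigenvalues and $v$ is orthogonal to no eigenvector. We write $\Delta_k\triangleq h(x_k)-\inf h$.

## 2. Limited memory and change of variables

For a pair $(s_k,y_k)$ with $s_k^\top y_k>0$, put $\hat s_k=s_k/\sqrt{s_k^\top y_k}$ and $\hat y_k=y_k/\sqrt{s_k^\top y_k}$. The inverse and direct BFGS updates are

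$$\mathcal U_k(H)=(I-\hat s_k\hat y_k^\top)H(I-\hat y_k\hat s_k^\top)+\hat s_k\hat s_k^\top,\qquad \mathcal B_k(B)=B-\frac{Bs_ks_k^\top B}{s_k^\top Bs_k}+\hat y_k\hat y_k^\top .$$

**Lemma 2.1 (Standard properties of the update; see [20]).** Let $B,H\succ0$.

(i) $\mathcal B_k(B)=\mathcal U_k(B^{-1})^{-1}\succ0$.

(ii) $\det\mathcal B_k(B)=\det B/(\hat s_k^\top B\hat s_k)$.

(iii) $0\preceq Bs_ks_k^\top B/(s_k^\top Bs_k)\preceq B$.

Directly from the definition,

$$\mathcal U_k(H+ZZ^\top)=\mathcal U_k(H)+Z'Z'^\top,\qquad Z'=(I-\hat s_k\hat y_k^\top)Z. \tag{2.1}$$

Hence $\mathcal U_k$ preserves the Loewner order, and by (i) so does $\mathcal B_k$.

Iterations $tb,\dots,tb+b-1$ form *block* $t$. The method below stores the pairs of the current block and of the $q$ preceding blocks.

> **Algorithm 1.** L-BFGS$(b,q)$
>
> **Input:** $x_0$, block length $b\ge1$, number of retained blocks $q\ge0$.
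>
> **For** $k=0,1,\dots$, while $g_k\triangleq\nabla h(x_k)\ne0$:
>
> 1. Set $t=\lfloor k/b\rfloor$ and $i_t=b\max\{t-q,0\}$. The stored pairs are $(s_j,y_j)$ with $i_t\le j<k$.
> 2. Choose $\gamma_k>0$. Let $H_k=\mathcal U_{k-1}\circ\dots\circ\mathcal U_{i_t}(\gamma_kI)$ and $d_k=-H_kg_k$.
> 3. Choose $\alpha_k>0$. Set $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

At most

$$p\triangleq(q+1)b-1$$

pairs are stored, and $d_k$ is computed by the usual two-loop recursion. The case $b=1$ is classical L-BFGS with memory $p=q$. The case $q=0$ is restarted BFGS. We write $B_k=H_k^{-1}$.

A *Wolfe step* satisfies, for fixed $0<c_1<c_2<1$,

$$h(x_{k+1})\le h(x_k)+c_1g_k^\top s_k,\qquad g_{k+1}^\top s_k\ge c_2\,g_k^\top s_k .$$

We put $c_0\triangleq c_1(1-c_2)$.

**Definition 2.2 (Halving time).** The halving time of a run is the least $K$ such that $\Delta_{k+K}\le\Delta_k/2$ for every $k$. Here $\Delta_k=0$ after termination.

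For $A\succ0$, the substitution $z=A^{1/2}x$ sends $(s,g,y,H)$ to $(A^{1/2}s,\,A^{-1/2}g,\,A^{-1/2}y,\,A^{1/2}HA^{1/2})$. It commutes with the updates and preserves Wolfe steps and exact line searches. The only change in Algorithm 1 is that the seed $\gamma_kI$ becomes $\gamma_kA$. Our proofs use these *$z$-coordinates* and keep the symbols $s,g,y,H$.

## 3. Discarding in long blocks

Throughout this section, $\gamma_k\equiv\gamma$ is constant and $A\triangleq\gamma^{-1}I+\eta^{-1}C^\top C$. In $z$-coordinates the seed is

$$I+W^\top W,\qquad W=\sqrt{\gamma/\eta}\,C,\qquad \operatorname{rank}W\le r. \tag{3.1}$$

### 3.1. Preliminaries

**Assumption 3.1 (Problem properties).** In $z$-coordinates, $h$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $\mu\le1\le L$. We put $\kappa\triangleq L/\mu$.

If $f$ is $\mu_f$-strongly convex with an $L_f$-Lipschitz gradient, the assumption holds for every $\eta$ with $\mu=\min\{1,\gamma\mu_f\}$ and $L=\max\{1,\gamma L_f\}$. For $\gamma=1/L_f$, this gives $L=1$ and $\kappa=L_f/\mu_f$. The assumption also allows the large eigenvalues to vary with $x$.

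**Lemma 3.2 (Clipped update).** Let $0\prec X\preceq aI$ and $\|\hat y_k\|^2\le L$. Obtain $X'$ from $\mathcal B_k(X)$ by lowering to $a$ every eigenvalue that exceeds $a$. Then

$$0\prec X'\preceq aI,\qquad X'\preceq\mathcal B_k(X)\preceq X+\hat y_k\hat y_k^\top,\qquad \det X'\ge\frac{\det X}{(1+L/a)\,\hat s_k^\top X\hat s_k}.$$

*Proof.* The order relations are immediate. Since $\mathcal B_k(X)\preceq aI+\hat y_k\hat y_k^\top$, at most one of its eigenvalues exceeds $a$, and that eigenvalue is at most $a+L$. Now apply Lemma 2.1(ii). $\square$

The next proposition is the core of the upper bound. It shows that, in an average block, some step is not nearly orthogonal to some gradient. It involves neither the objective nor the size of $W$.

**Proposition 3.3 (Angle bound).** Let $b>r$, $0<\mu\le1\le L$ and $\kappa=L/\mu$. Let $H_k$ be formed as in Algorithm 1 from the seed (3.1). Suppose that the $g_k$ are arbitrary nonzero vectors, that $s_k$ is a nonzero multiple of $H_kg_k$, and that

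$$s_k^\top y_k>0,\qquad\|\hat y_k\|^2\le L,\qquad\|\hat s_k\|^2\le1/\mu .$$

Define

$$\vartheta_t\triangleq\max_{tb\le j\le k<(t+1)b}\frac{(g_j^\top\hat s_k)^2}{\|g_j\|^2}.$$

Then for all $t_0\ge0$ and all integers $m\ge\max\{1,q\log_2(2\kappa)\}$,

$$\frac1m\sum_{t=t_0}^{t_0+m-1}\vartheta_t\ \ge\ \frac{1}{16(p+1)L^2(8\kappa)^{r/(b-r)}}.$$

*Proof.* **Step 1: an estimate within one block.** Let $\hat g_j=g_j/\|g_j\|$. Because $B_js_j$ is parallel to $g_j$, the term subtracted in $\mathcal B_j(B_j)$ is $\beta_j\hat g_j\hat g_j^\top$ for some $\beta_j>0$. In particular,

$$\hat s_j^\top B_j\hat s_j=\beta_j(\hat g_j^\top\hat s_j)^2. \tag{3.2}$$

No pair is discarded inside a block. So for $k$ in block $t$,

$$M_k\triangleq B_{tb}+\sum_{j=tb}^{k-1}\hat y_j\hat y_j^\top=B_k+\sum_{j=tb}^{k-1}\beta_j\hat g_j\hat g_j^\top .$$

The inverse of the seed is at most $I$. Lemma 2.1(iii) therefore gives

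$$\sum_{j=tb}^{k}\beta_j\hat g_j\hat g_j^\top\preceq M_k\preceq I+\sum_{j=i_t}^{k-1}\hat y_j\hat y_j^\top .$$

Take the trace over the span of $\hat g_{tb},\dots,\hat g_k$, which has dimension at most $b$. This yields $\sum_{j=tb}^k\beta_j\le b+pL\le2(p+1)L$. By (3.2),

$$\hat s_k^\top M_k\hat s_k=\sum_{j=tb}^k\beta_j(\hat g_j^\top\hat s_k)^2\le2(p+1)L\,\vartheta_t. \tag{3.3}$$

**Step 2: a comparison sequence.** By (2.1),

$$H_{tb}=\bar H_t+Z_tZ_t^\top,\qquad \bar H_t\triangleq\mathcal U_{tb-1}\circ\dots\circ\mathcal U_{i_t}(I),\qquad\operatorname{rank}Z_t\le r .$$

Fix $\tau\in(0,1)$. Start from $X^-_k=I$ at $k=i_{t_0}$ and proceed as follows.

- If $k=tb$ with $t\ge t_0$, put $\tilde X_k=\big((X_k^-)^{-1}+Z_tZ_t^\top\big)^{-1}$ and $X_k=(1-\tau)\tilde X_k+\tau X_k^-$. Otherwise put $X_k=X_k^-$.
- Let $X_{k+1}^-$ be the clipped update of $X_k$ with $a=1$.

Then $X_k\preceq X_k^-\preceq I$ and $X^-_{k+1}\preceq\mathcal B_k(X_k)$ for all $k$.

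Let $t\ge t_0$. Monotonicity of the updates, applied from index $i_t$ onward, gives $X_{tb}^-\preceq\bar H_t^{-1}$. Hence $\tilde X_{tb}\preceq B_{tb}$, and so $X_{tb}\preceq B_{tb}+\tau I$. Lemma 3.2 then gives $X_k\preceq M_k+\tau I$ throughout block $t$. With (3.3), we obtain

$$2L\,\hat s_k^\top X_k\hat s_k\le4(p+1)L^2\vartheta_t+2\kappa\tau. \tag{3.4}$$

For the at most $qb$ indices $i_{t_0}\le k<t_0b$, we use instead $2L\,\hat s_k^\top X_k\hat s_k\le2\kappa$.

**Step 3: determinants.** We have $X_{tb}\succeq\tau X_{tb}^-$, and $X_{tb}^--X_{tb}$ has rank at most $r$. Therefore $\det X_{tb}\ge\tau^r\det X^-_{tb}$. Combining this with Lemma 3.2, the bound $1+L\le2L$ and (3.4) gives

$$1\ge\det X^-_{(t_0+m)b}\ge(2\kappa)^{-qb}\,\tau^{rm}\prod_{t=t_0}^{t_0+m-1}\big(4(p+1)L^2\vartheta_t+2\kappa\tau\big)^{-b}.$$

Let $\bar\vartheta$ be the average in the statement. By the AM–GM inequality and the choice of $m$,

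$$4(p+1)L^2\bar\vartheta+2\kappa\tau\ge(2\kappa)^{-q/m}\tau^{r/b}\ge\tfrac12\tau^{r/b}.$$

Since $b>r$, we may take $\tau=(8\kappa)^{-b/(b-r)}$. Then $2\kappa\tau=\frac14\tau^{r/b}$ and $\tau^{r/b}=(8\kappa)^{-r/(b-r)}$. The claim follows. $\square$

### 3.2. Convergence and rate analysis

**Theorem 3.4 (Rate independent of the smoothing parameter).** Let Assumption 3.1 hold and let $b>r$. Every run of Algorithm 1 with seed $\gamma I$ and Wolfe steps has halving time at most

$$K^*\triangleq\frac{18}{c_0}\,b^2(p+1)\,L\,\kappa^2\,(8\kappa)^{r/(b-r)}.$$

In particular, $\Delta_k\le\epsilon\Delta_0$ for all $k\ge K^*\lceil\log_2(1/\epsilon)\rceil$.

*Proof.* We may assume that the run does not terminate during the iterations considered. Strong convexity gives $\|\hat s_k\|^2\le1/\mu$, and cocoercivity gives $\|\hat y_k\|^2\le L$. So Proposition 3.3 applies.

Put $\delta_k=\Delta_k-\Delta_{k+1}$. The Wolfe conditions give $\delta_k\ge c_1|g_k^\top s_k|$ and $s_k^\top y_k\ge(1-c_2)|g_k^\top s_k|$. Hence

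$$(g_k^\top\hat s_k)^2\le\delta_k/c_0. \tag{3.5}$$

Convexity and smoothness give $-\delta_i\ge g_i^\top s_i+\|y_i\|^2/(2L)$. Therefore $\|y_i\|^2\le2L\delta_i/c_1$, and $(y_i^\top\hat s_k)^2\le2\kappa\delta_i/c_0$.

For $j\le k$ in block $t$, write $g_j=g_k-\sum_{i=j}^{k-1}y_i$. The Cauchy–Schwarz inequality yields

$$(g_j^\top\hat s_k)^2\le\frac{2\kappa b}{c_0}(\Delta_j-\Delta_{k+1}).$$

Since $\|g_j\|^2\ge2\mu\Delta_j$ and $1-u\le\ln(1/u)$ for $u>0$,

$$\vartheta_t\le\frac{\kappa b}{c_0\mu}\ln\frac{\Delta_{tb}}{\Delta_{(t+1)b}}.$$

Proposition 3.3 now gives

$$\Delta_{(t_0+m)b}\le e^{-m/m^*}\Delta_{t_0b},\qquad m^*\triangleq\frac{16}{c_0}\,b(p+1)L\kappa^2(8\kappa)^{r/(b-r)}.$$

The choice $m=\lceil m^*\rceil$ is admissible, because $q\le p$ and $\log_2(2\kappa)\le2\kappa$. From any iteration, a block starts within fewer than $b$ steps. So the halving time is at most $b(m^*+2)\le K^*$. $\square$

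With $b=r+1$ and $q=0$, only $r$ pairs are stored. With $b=2r$ and $\gamma=1/L_f$, the bound is $\mathcal O(r^2p\,\kappa^3)$.

For comparison with Section 4, we record what Lemma 3.2 gives for an arbitrary block length.

**Proposition 3.5 (Rate for any block length).** Let Assumption 3.1 hold. For all $b$ and $q$, every run with seed $\gamma I$ and Wolfe steps satisfies

$$\Delta_K\le\Delta_0\exp\Big(-\frac{c_0K}{(p+1)L\kappa\,(1+\gamma\|C\|^2/\eta)}\Big).$$

*Proof.* Let $a=(1+\|W\|^2)^{-1}$, so that $aI$ is at most the inverse of the seed. Put $X_0=aI$, and let $X_{k+1}$ be the clipped update of $X_k$. By monotonicity, $X_k\preceq B_k$. Since $\det X_K\le\det X_0$, Lemma 3.2 gives

$$\prod_{k<K}\frac{2L}a\,\hat s_k^\top B_k\hat s_k\ge1.$$

In (3.2) we have $\beta_k\le\|B_k\|\le(p+1)L$. Together with (3.5) and $\|g_k\|^2\ge2\mu\Delta_k$, this gives

$$\hat s_k^\top B_k\hat s_k\le\frac{(p+1)\kappa}{2c_0}\ln\frac{\Delta_k}{\Delta_{k+1}}.$$

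The AM–GM inequality finishes the proof. $\square$

### 3.3. Nonconvex objectives and zeroth-order estimates

Now let $f$ be bounded below with an $L_f$-Lipschitz gradient, but not necessarily convex. Take $\gamma=1/(2L_f)$ and modify Algorithm 1 in three places.

- The vector $g_k$ is any nonzero estimate of $\nabla h(x_k)$.
- The stepsize is $\alpha_k=-g_k^\top d_k/(d_k^\top Ad_k)$.
- The stored vector is $y_k=As_k+u_k$, where $\|u_k\|\le L_f\|s_k\|$.

The intended $u_k$ is a truncated estimate of $\nabla f(x_{k+1})-\nabla f(x_k)$. Then $y_k$ is a gradient difference shifted by $2L_fs_k$, in the manner of Li and Fukushima [13]. No linear system is solved. We measure stationarity by

$$R(x)^2\triangleq2L_f\,\nabla h(x)^\top A^{-1}\nabla h(x)\ \ge\ \|P_{\mathcal X}\nabla f(x)\|^2 .$$

**Theorem 3.6 (Nonconvex rate with inexact gradients).** Let $b>r$ and $\Gamma\triangleq576\,b^2(p+1)\,24^{r/(b-r)}$. For $K=mb$ with an integer $m\ge\max\{1,3q\}$,

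$$\min_{k<K}R(x_k)^2\le\frac{\Gamma}{K}\Big(8L_f\Delta_0+5\sum_{k<K}\|g_k-\nabla h(x_k)\|^2\Big).$$

*Proof.* In $z$-coordinates, $\nabla h$ is $1$-Lipschitz, $g_k^\top s_k=-\|s_k\|^2$, and $\|y_k-s_k\|\le\frac12\|s_k\|$. The last relation implies

$$\tfrac12\|s_k\|^2\le s_k^\top y_k\le\tfrac32\|s_k\|^2,\qquad \|y_k\|^2\le2s_k^\top y_k-\tfrac34\|s_k\|^2\le\tfrac32s_k^\top y_k .$$

So Proposition 3.3 applies with $\mu=\frac12$ and $L=\frac32$.

Let $e_k=g_k-\nabla h(z_k)$, and let $Q_t$ be the sum of $\|s_k\|^2+\|e_k\|^2$ over block $t$. The descent lemma gives $\Delta_{k+1}\le\Delta_k-\frac14\|s_k\|^2+\|e_k\|^2$. Hence

$$\sum_{t<m}Q_t\le4\Delta_0+5\sum_{k<K}\|e_k\|^2.$$

Let $j\le k$ attain $\vartheta_t$. We have $|g_j^\top\hat s_k|\le\sqrt2\,(\|s_k\|+\|g_j-g_k\|)$. For $j<k$,

$$\|g_j-g_k\|\le\|e_j\|+\|e_k\|+\sum_{i=j}^{k-1}\|s_i\|.$$

Thus $(g_j^\top\hat s_k)^2\le2(b+2)Q_t$. Since $\vartheta_t\le2$,

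$$\vartheta_t\|\nabla h(z_j)\|^2\le2(g_j^\top\hat s_k)^2+4\|e_j\|^2\le16bQ_t .$$

Summing over $t$ and applying Proposition 3.3 gives

$$\min_{k<K}\|\nabla h(z_k)\|^2\le\frac\Gamma K\sum_{t<m}Q_t.$$

Multiply by $2L_f$ and use $2L_fA^{-1}\preceq I$ to return to the original coordinates. $\square$

**Remark 3.7 (Nonsmooth stochastic objectives).** Let $f$ be the average, over balls of radius $\nu$, of an expectation of $L_0$-Lipschitz functions. Then one may take $L_f=\sqrt nL_0/\nu$. The mean of $M$ two-point gradient estimates has mean squared error at most $16\sqrt{2\pi}\,nL_0^2/M$ [14, 18]. Theorem 3.6 gives $\mathbb E[\min_{k<K}R(x_k)]\le\epsilon$ with

$$K=\mathcal O\big(p+\Gamma\sqrt nL_0\Delta_0\,\nu^{-1}\epsilon^{-2}\big),\qquad M=\mathcal O\big(\Gamma nL_0^2\epsilon^{-2}\big).$$

If $x_0\in\mathcal X$, then $\Delta_0\le f(x_0)-\inf f$, so neither bound depends on $\eta$. If $C$ has orthonormal rows, the identity $C\nabla h(x)=C\nabla f(x)+Cx/\eta$ gives

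$$\operatorname{dist}(x,\mathcal X)\le\eta L_0+\big(\eta^2+\eta/(2L_f)\big)^{1/2}R(x).$$

For linear constraints, the infeasibility discussed in [18] can therefore be made arbitrarily small at no cost in iterations or samples. We do not claim that these sample bounds are optimal; see [3] for optimal constrained methods.

## 4. Discarding in short blocks

Call a scaling rule *admissible* if each $\gamma_k$ is a continuous positive function of the earlier pairs that is unchanged when a pair is multiplied by a positive scalar. Constant seeds are admissible, and so is the standard rule $\gamma_k=s_{k-1}^\top y_{k-1}/\|y_{k-1}\|^2$.

**Theorem 4.1 (Lower bound for every memory).** Fix $b\ge1$, $q\ge0$, an admissible scaling rule and $\epsilon_0\in(0,1)$. In each case below, there are a $C^\infty$ function $f$ on $\mathbb R^{p+2}$ with $\|\nabla^2f-I\|\le\epsilon_0$ everywhere, a matrix $C$ of rank $b$ with $\|C\|=1$, and a point $x_0$ such that Algorithm 1 with exact line search has the stated property. The index $k_0$ depends only on $b$ and $q$.

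(i) Suppose that $b=1$ or that $q$ is even. Let $\eta$ be sufficiently small; if $b=1$, any $\eta>0$ is allowed. Then

$$\Delta_{k_0+tb}\ge e^{-4(p+1)\eta\,tb}\,\Delta_{k_0}>0\qquad\text{for all }t\ge0 .$$

(ii) Let $b$ and $q$ be arbitrary, let $K$ be given, and let $\eta$ be sufficiently small. Then $\Delta_{k_0+K}>\Delta_{k_0}/2$.

The proof has three parts. We first find slow memory states on a quadratic. We then reach them in an idealized run, in which a vanishing gradient may be replaced by a new one. Finally, a small perturbation of the quadratic makes an actual run land exactly on a slow state.

Throughout, $n=p+2=(q+1)b+1$. We take $W\in\mathbb R^{b\times n}$ with $\Lambda\triangleq WW^\top\succ0$, and we put $A=I+W^\top W$. We work in $z$-coordinates, where the seed is $\gamma_kA$ and the unperturbed objective is $\frac12\|z\|^2$.

### 4.1. The method on a quadratic

Call iteration $k$ *plain* if

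$$s_k=-\frac{g_k^\top d_k}{\|d_k\|^2}\,d_k \tag{4.1}$$

and $y_k=s_k$. This is what exact line search does where the Hessian is $I$.

Call the memory *clean* at $k$ if all stored pairs have $y_j=s_j$, and the stored steps are orthogonal to each other and to $g_k$. Let $\Pi_k$ be the projector onto the orthogonal complement of the stored steps. With clean memory,

$$H_k=\gamma_k\Pi_kA\Pi_k+(I-\Pi_k),\qquad d_k=-\gamma_k\Pi_kAg_k. \tag{4.2}$$

So a plain iteration keeps the memory clean, and its outcome does not depend on $\gamma_k$.

**Lemma 4.2 (The memory becomes clean).** If all iterations from $N$ on are plain, then the memory is clean once all pairs with index below $N$ have been discarded.

*Proof.* We show by induction on $k\ge N$ that the stored steps with index at least $N$ are orthogonal to each other and to $g_k$. Let $\Pi$ project onto their orthogonal complement. Then $H_k=\Pi H'\Pi+(I-\Pi)$, where $H'$ is built from the seed and the older pairs. So $s_k$ lies in the range of $\Pi$, and so does $g_{k+1}=g_k+s_k$. Also $g_{k+1}\perp s_k$ by (4.1). $\square$

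Define the *mass* of a subspace $E$ to be $WP_EW^\top\in\mathbb S^b$. Mass is additive over orthogonal sums, and $\mathbb R^n$ has mass $\Lambda$.

Consider the start of a block $t\ge q$ with clean memory and gradient $g\ne0$. Let $Y_1,\dots,Y_q$ be the masses of the spans of the stored blocks, oldest first. The orthogonal complement $G$ of the stored steps has dimension $b+1$ and mass

$$S=\Lambda-Y_1-\dots-Y_q .$$

The *state* of the method is

$$\theta=(w,Y_1,\dots,Y_q)\in\mathbb R^b\times(\mathbb S^b)^q,\qquad w=Wg/\|g\| .$$

We call $\theta$, and also the pair $(w,S)$, *regular* if $S\succ ww^\top$ and $w$ is cyclic for $S$. This is an open condition.

For a regular pair, let $\sigma_1<\dots<\sigma_b$ be the eigenvalues of $S$, with unit eigenvectors $v_i$, and put $\sigma_0=0$. Define

$$a_0=\sqrt{1-w^\top S^{-1}w},\qquad a_i=\frac{v_i^\top w}{\sqrt{\sigma_i}}\ \ (i\ge1),\qquad \omega_i=\prod_{0\le j\le b,\ j\ne i}\frac{1+\sigma_j}{\sigma_j-\sigma_i},$$

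$$\rho(w,S)=\Big(\sum_{i=0}^b\frac{\omega_i^2}{a_i^2}\Big)^{-1/2},\qquad J_S(w)=\rho(w,S)\sum_{i=1}^b\frac{\sigma_i\omega_i}{v_i^\top w}\,v_i. \tag{4.3}$$

The vector $(a_0,\dots,a_b)$ has unit norm and no zero entry. The $\omega_i$ are Lagrange interpolation weights: $\omega_i$ has sign $(-1)^i$, and

$$\sum_{i=0}^b\omega_i\,\pi(1+\sigma_i)=\pi(0)\quad\text{for every polynomial }\pi\text{ of degree at most }b. \tag{4.4}$$

The computation of a single block below is the classical one for $b$ conjugate gradient steps in dimension $b+1$ [8, 9]. The masses record how consecutive blocks interact through the memory.

**Lemma 4.3 (The block map).** Let $\theta$ be regular, and put $w'=J_S(w)$ and $\rho=\rho(w,S)$.

(i) The pair $(w',S)$ is regular, $\rho(w',S)=\rho$, and $J_S(w')=w$.

(ii) A block of plain iterations multiplies $\|g\|$ by $\rho$ and ends in the state

$$\psi(\theta)\triangleq(w',\,Y_2,\dots,Y_q,\,S-w'w'^\top).$$

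For $q=0$, this is read as $\psi(w)=w'$.

(iii) The map $\psi$ is a homeomorphism from the set of regular states onto an open set.

*Proof.* (i) The numbers $a_i'=\rho\omega_i/a_i$ form a unit vector with no zero entry and with $a'_0>0$. They are the coefficients associated with $(w',S)$. Substituting them in (4.3) proves the claims.

(ii) Let $\|g\|=1$, and let $A_G$ be the restriction of $P_GA$ to $G$. Put

$$\mathcal V_l=\operatorname{span}\{A_Gg,\dots,A_G^lg\}.$$

Until the gradient vanishes, the first $l$ steps span $\mathcal V_l$ and leave the gradient $g-P_{\mathcal V_l}g$. Indeed, by (4.2), the next step is nonzero, lies in $\mathcal V_{l+1}$ and is orthogonal to $\mathcal V_l$. Since $A_G$ is invertible, we obtain the following fact, which does not require regularity:

$$\text{the gradient first vanishes after }\dim\operatorname{span}\{g,A_Gg,A_G^2g,\dots\}\text{ steps, if the block lasts that long.} \tag{4.5}$$

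The vectors $u_i=P_GW^\top v_i/\sqrt{\sigma_i}$, together with a unit vector $u_0\in G\cap\ker W$, form an orthonormal eigenbasis of $A_G$. The eigenvalues are $1+\sigma_i$. With a suitable sign of $u_0$, we have $g=\sum_ia_iu_i$. So $g$ is cyclic and $\dim\mathcal V_b=b$.

Let $g'=\sum_ia_i'u_i$. By (4.4), $g'^\top g=\rho$ and $g'\perp\mathcal V_b$. The final gradient is therefore $\rho g'$, and $Wg'=w'$. The new block spans $G\cap g'^\perp$, whose mass is $S-w'w'^\top$.

(iii) The map is continuous because the eigenvalues of $S$ are simple. For $q\ge1$, the first and last components of $\psi(\theta)$ determine $S$. We then recover $w=J_S(w')$, and we recover $Y_1$ from the total mass $\Lambda$. This inverse is defined and continuous on the open set where $(w',S)$ is regular. For $q=0$, use (i). $\square$

We now choose a slow state. For $\lambda>0$, let

$$\Sigma=\operatorname{diag}\Big(\sin^2\frac{i\pi}{2b}\Big)_{i=1}^b,\qquad S^*=\lambda\Sigma .$$

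With $\sigma_i$ and $\omega_i$ taken from $S^*$, put $\Omega=\sum_{i=0}^b|\omega_i|$ and

$$w^{(t)}_i=(-1)^{it}\sqrt{\sigma_i|\omega_i|/\Omega},\qquad Y_j^*=S^*-w^{(j)}w^{(j)\top}.$$

For each pair $(w^{(t)},S^*)$ we have $a_i^2=|\omega_i|/\Omega$ for $0\le i\le b$. So these pairs are regular, and $Y_j^*\succ0$. From now on, choose $W$ so that

$$\Lambda=S^*+Y_1^*+\dots+Y_q^*,$$

and let $\theta^*=(w^{(0)},Y_1^*,\dots,Y_q^*)$. Note that

$$\lambda\le\|\Lambda\|\le(q+1)\lambda. \tag{4.6}$$

**Lemma 4.4 (A slow state).**

(i) If $b=1$ or $q$ is even, then every $\psi^t(\theta^*)$ is regular, and its factor $\rho$ satisfies $\rho^2=\Omega^{-2}\ge e^{-4b^2/\lambda}$.

(ii) For any $b$ and $q$ and any fixed $t$, the state $\psi^t(\theta^*)$ is defined and regular for large $\lambda$. As $\lambda\to\infty$, its factor $\rho$ tends to $1$, and its matrices $S/\lambda$ and $Y_j/\lambda$ tend to $\Sigma$.

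*Proof.* (i) By (4.3), $\rho(w^{(t)},S^*)=1/\Omega$ and $J_{S^*}(w^{(t)})=w^{(t+1)}$. Under the hypothesis, $Y^*_{j+q}=Y^*_j$ for all $j$. By induction,

$$\psi^t(\theta^*)=(w^{(t)},Y^*_{t+1},\dots,Y^*_{t+q}),$$

and the associated matrix $S$ is always $S^*$.

Let $T_b$ be the Chebyshev polynomial, and put $\pi(u)=T_b(1-2(u-1)/\lambda)$. Then $\pi(1+\sigma_i)=(-1)^i$. By (4.4),

$$\Omega=T_b(1+2/\lambda)\le\cosh(2b/\sqrt\lambda)\le e^{2b^2/\lambda}.$$

(ii) Whenever $S/\lambda\to\Sigma$, we have $\omega_0\to1$, and each $\sigma_i\omega_i$ with $i\ge1$ has a finite nonzero limit. Consider the following property of a state that depends on $\lambda$: the vector $w$ converges to a vector with no zero entry, while $S/\lambda$ and all $Y_j/\lambda$ converge to $\Sigma$.

The state $\theta^*$ has this property. Any state with this property is regular for large $\lambda$. By (4.3), its factor $\rho$ tends to $1$, and its image under $\psi$ again has the property. $\square$

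### 4.2. Construction of the memory

In this subsection and the next, $q\ge1$.

An *ideal run* starts with an empty memory and a unit gradient $\bar g_0$. It performs plain iterations and normalizes the gradient after each one. If iteration $k$ produces the zero gradient, we call it a *reset*. In that case $\bar g_{k+1}$ may be any unit vector orthogonal to the steps stored at iteration $k+1$. The memory of an ideal run is always clean. We write $\bar s_k$ for its normalized steps.

**Lemma 4.5 (Ideal runs reach every state near $\theta^*$).** Let $\lambda$ be sufficiently large; if $b=1$, any $\lambda>0$ is allowed. There are a multiple $N=N(b,q)$ of $b$ and a neighborhood of $\theta^*$ such that each $\theta$ in the neighborhood is the state of an ideal run at iteration $N$. These runs depend continuously on $\theta$, and their resets occur at the same indices.

*Proof.* Call the start of a block $t\ge q$ *free* if the preceding iteration is a reset. At a free start, the gradient may be any unit vector of $G$. Arrange the masses $(S,Y_1,\dots,Y_q)$ in a cycle, with a pointer at $S$. We use two moves, each leading from a free start to a free start.

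*Rotation.* Suppose that $S=0$, or that $S\succ0$ has simple eigenvalues. Choose as successive gradients $b$ orthonormal eigenvectors of $A_G$ whose span contains the range of $P_GW^\top$. Each iteration is a reset, and the new block has mass $S$. The cycle is unchanged and the pointer advances by one place.

*Transfer.* Let $\zeta_1,\dots,\zeta_i\in\mathbb R^b$ be linearly independent, and suppose that $Y_1=\sum_{l<i}\zeta_l\zeta_l^\top$. Assume that:

- (T1) the pair $(\zeta_i,S)$ is regular;
- (T2) the last coordinate vector is cyclic for the Gram matrix of $\zeta_1,\dots,\zeta_i$.

Choose a unit gradient $g\in G$ with $Wg=J_S(\zeta_i)$, using the eigenbasis in the proof of Lemma 4.3. By that lemma, the block has mass $S-\zeta_i\zeta_i^\top$ and ends with a unit gradient $g'$ satisfying $Wg'=\zeta_i$.

The next complement $G'$ is the orthogonal sum of $\operatorname{span}\{g'\}$ and a subspace of mass $Y_1$. It therefore has an orthonormal basis $u_1,\dots,u_{b+1}$ with

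$$u_i=g',\qquad Wu_l=\zeta_l\ \ (l\le i),\qquad Wu_l=0\ \ (l>i).$$

In this basis, $A_{G'}-I$ is the Gram matrix in (T2), padded with zeros. By (4.5), the next $i$ steps span $\operatorname{span}\{u_1,\dots,u_i\}$, and only the last of them is a reset. Complete the block with $b-i$ orthonormal gradients in $G'\cap\ker W$, each of which gives a reset. This block has mass $Y_1+\zeta_i\zeta_i^\top$.

So the transfer moves $\zeta_i\zeta_i^\top$ from the entry at the pointer to the next entry. The pointer advances by two places.

*The schedule.* For a target $\theta=(w,Y_1,\dots,Y_q)$, put $Z_0=\Lambda-\sum_jY_j$ and $Z_j=Y_j$ for $j\ge1$. Put also $R_j=Z_{j+1}+\dots+Z_q$.

In the first $q$ blocks, use orthonormal gradients in $\ker W$. All these iterations are resets. They leave the cycle $(\Lambda,0,\dots,0)$ with the pointer at position $0$.

Stage $j$, for $j=0,\dots,q-1$, begins with the cycle $(Z_0,\dots,Z_{j-1},Z_j+R_j,0,\dots,0)$ and the pointer at position $j$. Let $O$ be an orthogonal matrix, fixed below, and let $\zeta_1,\dots,\zeta_b$ be the columns of $R_j^{1/2}O$. For $i=1,\dots,b$, transfer $\zeta_i\zeta_i^\top$ and then rotate $q-1$ times, which returns the pointer to position $j$. This moves $R_j$ to position $j+1$. One more rotation ends the stage.

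After the last stage, rotate once. The cycle is now $(Z_0,\dots,Z_q)$ with the pointer at position $0$. Choose a unit gradient $g\in G$ with $Wg=w$, which is possible because $Z_0\succ ww^\top$. The state is $\theta$.

*Validity of the moves.* The rotations require each $Z_j$ to be positive definite with simple eigenvalues. The transfers require, for all $i$ and $j$, that:

- $\zeta_i$ is cyclic for $Z_j+\sum_{l\ge i}\zeta_l\zeta_l^\top$;
- the last coordinate vector is cyclic for the leading $i\times i$ submatrix of $O^\top R_jO$.

For $b=1$, these conditions hold near $\theta^*$ for every $\lambda$. In general they are open, and they are invariant under a common rescaling of the $Z_j$. By Lemma 4.4(ii), it suffices to find $O$ for which they hold when $Z_j=\Sigma$ and $R_j=(q-j)\Sigma$.

In that case, the matrix in the first condition is $VV^\top$ with $V=\Sigma^{1/2}OD$. Here $D$ is diagonal, with entries $1$ before position $i$ and $\sqrt{1+q-j}$ from position $i$ on. The vector $\zeta_i$ is a multiple of the $i$th column of $V$. So the condition says that the $i$th coordinate vector is cyclic for $V^\top V=DO^\top\Sigma OD$.

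Take $O=e^{uE}$, where $E$ is skew-symmetric with all entries above the diagonal equal to $1$. Then

$$O^\top\Sigma O=\Sigma+u(\Sigma E-E\Sigma)+\mathcal O(u^2).$$

Consider the matrices $DO^\top\Sigma OD$ and the leading submatrices of $O^\top\Sigma O$. At $u=0$, each is diagonal with strictly increasing entries, and each of its off-diagonal entries has a nonzero derivative. By first-order perturbation theory, for small $u\ne0$ its eigenvalues are simple and none of its eigenvectors has a zero entry. Every coordinate vector is then cyclic. Fix such a $u$.

*Continuity.* The indices of the resets do not depend on $\theta$. Each freely chosen gradient is built from eigenvectors of simple eigenvalues, or from orthonormal frames of subspaces that have constant dimension and vary continuously. All these choices can be made continuously near $\theta^*$. $\square$

### 4.3. Construction of the objective

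As in the counterexample of Dai [6], we first prescribe the iterates and then fit a function to them.

**Proposition 4.6 (Exact landing).** Let $\lambda$ be as in Lemma 4.5, and suppose that $\theta^*,\dots,\psi^{q-1}(\theta^*)$ are regular. Fix an admissible scaling rule and $\epsilon_1\in(0,1)$. There are a $C^\infty$ function $F$ with $\|\nabla^2F-I\|\le\epsilon_1$ and a point $z_0$ such that the exact line search run on $F$, with seeds $\gamma_kA$, has the following properties.

(i) $\nabla^2F=I$ on a neighborhood of $\{z:F(z)\le F(z_N)\}$.

(ii) At iteration $k_0=N+qb$, the memory is clean and the state is exactly $\psi^q(\theta^*)$.

*Proof.* Let $\mathcal K$ be a small closed ball centered at $\theta'=\psi^q(\theta^*)$. For $\theta\in\mathcal K$, take the ideal run of Lemma 4.5 with target $\psi^{-q}(\theta)$, and continue it for $q$ blocks. By Lemma 4.3, it has no reset at an index $N\le k<k_0$, and its state at $k_0$ is $\theta$.

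**Step 1: perturbed data.** For $\delta\in(0,1)$, start from $z_0=g_0=\bar g_0$. Compute $d_k$ as in Algorithm 1, define $s_k$ by (4.1), and put $z_{k+1}=z_k+s_k$. Set

$$g_{k+1}=\begin{cases}\delta\|s_k\|\,P_{s_k^\perp}\bar g_{k+1}&\text{if }k<N\text{ is a reset of the ideal run},\\ g_k+s_k&\text{otherwise},\end{cases}\qquad y_k=g_{k+1}-g_k .$$

In both cases $g_{k+1}\perp s_k$, so $s_k^\top y_k=\|s_k\|^2>0$. Also $\|s_k\|\le\|g_k\|$ and $\|g_{k+1}\|\le\|g_k\|$.

We claim that, as $\delta\to0$, uniformly on $\mathcal K$,

$$\frac{g_k}{\|g_k\|}\to\bar g_k\quad(k\le k_0),\qquad\frac{(s_k,y_k)}{\|s_k\|}\to(\bar s_k,\bar s_k)\quad(k<k_0). \tag{4.7}$$

Suppose that this holds for $g_k$ and for all earlier pairs. The matrix $H_k$ is a continuous function of the normalized pairs. So by (4.2), $d_k/\|g_k\|$ tends to a positive multiple of $\bar s_k$. Consequently,

$$\frac{s_k}{\|s_k\|}\to\bar s_k,\qquad\frac{\|s_k\|}{\|g_k\|}\to|\bar s_k^\top\bar g_k|>0,\qquad\frac{g_k+s_k}{\|g_k\|}\to P_{\bar s_k^\perp}\bar g_k .$$

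If $k$ is not a reset, the last limit is a positive multiple of $\bar g_{k+1}$, and $y_k=s_k$. If $k$ is a reset, the last limit is zero, and $\bar g_{k+1}\perp\bar s_k$ because $q\ge1$. In that case $g_{k+1}/\|g_{k+1}\|\to\bar g_{k+1}$ and

$$\|g_k+s_k\|=o(\|s_k\|),\qquad\|y_k-s_k\|=o(\|s_k\|). \tag{4.8}$$

This proves (4.7) by induction. Uniformity follows from the compactness of $\mathcal K$.

**Step 2: hitting the target.** By Lemma 4.2, the perturbed data have clean memory at $k_0$. Let $\Phi_\delta(\theta)$ be their state. For small $\delta$, the map $\Phi_\delta$ is continuous on $\mathcal K$. By (4.7), it tends uniformly to the identity.

Hence, for small $\delta$, the map $\theta\mapsto\theta'+\theta-\Phi_\delta(\theta)$ sends $\mathcal K$ into itself. Brouwer's theorem gives a $\theta$ with $\Phi_\delta(\theta)=\theta'$. We use the data of this $\theta$, continued for as long as $g_k\ne0$.

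**Step 3: interpolation.** Let $\chi$ be a $C^\infty$ function that equals $1$ on $\{\|z\|\le\frac14\}$ and vanishes on $\{\|z\|\ge\frac12\}$. Define

$$F(z)=\tfrac12\|z\|^2+\sum_{\text{resets }k<N}\chi\Big(\frac{z-z_{k+1}}{\|s_k\|}\Big)\,(y_k-s_k)^\top(z-z_{k+1}).$$

The $k$th term has Hessian of norm $\mathcal O(\|y_k-s_k\|/\|s_k\|)$. By (4.8), $\|\nabla^2F-I\|\le\epsilon_1$ for small $\delta$.

Fix a reset $k$. For $k<j\le N$, we have

$$\|z_j-z_{k+1}\|\le N\|g_{k+1}\|\le N\delta\|s_k\|.$$

For $j\ge N$, the point $z^*=z_j-g_j$ does not depend on $j$. So these $z_j$, and $z^*$, lie in the ball $\mathcal D$ of radius $3\|g_N\|$ about $z_N$. This ball lies within distance $(N+3)\delta\|s_k\|$ of $z_{k+1}$. For small $\delta$, the $k$th cutoff therefore equals $1$ near $\mathcal D$ and near every $z_j$ with $j>k$.

For $j\le k$, let $l\le k$ be the first reset with $l\ge j$. Then $z_{l+1}-z_j=(g_l+s_l)-g_j$ and $\|z_{k+1}-z_{l+1}\|\le N\delta\|s_l\|$. By (4.8),

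$$\|z_j-z_{k+1}\|\ge(1-o(1))\|g_j\|\ge(1-o(1))\|s_k\|.$$

So the $k$th cutoff vanishes near $z_j$.

It follows that, for every $j$,

$$\nabla F(z_j)=z_j+\sum_{k<j}(y_k-s_k)=g_j .$$

The function $F$ is strongly convex, $s_k$ is a positive multiple of $d_k$, and $g_{k+1}\perp s_k$. Hence the data are the exact line search run on $F$, which proves (ii).

On $\mathcal D$, we have $F(z)=F(z^*)+\frac12\|z-z^*\|^2$. The sublevel set in (i) is therefore the ball of radius $\|g_N\|$ about $z^*$, and it lies in the interior of $\mathcal D$. $\square$

### 4.4. Rate and complexity statements

*Proof of Theorem 4.1.* By (4.6) and continuity, we can choose $\lambda$ with $\|\Lambda\|=1/\eta$. Then $\lambda\ge1/((q+1)\eta)$, so $\lambda$ is large when $\eta$ is small. Put $C=\sqrt\eta\,W$, which has rank $b$ and norm $1$.

If $q=0$, take $F=\frac12\|z\|^2$, $k_0=0$, and a unit vector $z_0$ with $Wz_0=w^{(0)}$. If $q\ge1$, take $F$, $z_0$ and $k_0$ from Proposition 4.6 with $\epsilon_1=\epsilon_0/\|A\|$. Its regularity hypothesis holds by Lemma 4.4. Define

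$$h(x)=F(A^{1/2}x),\qquad f(x)=h(x)-\tfrac1{2\eta}\|Cx\|^2,\qquad x_0=A^{-1/2}z_0 .$$

Then $\nabla^2f-I=A^{1/2}(\nabla^2F-I)A^{1/2}$ has norm at most $\epsilon_0$.

From $k_0$ on, all iterations are plain, and $\Delta_k=\frac12\|g_k\|^2$ in $z$-coordinates. By Lemma 4.3, the block starting at $k_0+tb$ multiplies the gap by the value of $\rho^2$ at $\psi^{q+t}(\theta^*)$. In case (i), Lemma 4.4(i) gives

$$\rho^2\ge e^{-4b^2(q+1)\eta}=e^{-4(p+1)\eta b}.$$

In case (ii), Lemma 4.4(ii) shows that the product of the first $K$ such factors tends to $1$ as $\eta\to0$. Since $\Delta_{k_0+K}\ge\Delta_{k_0+Kb}$, the claim follows. $\square$

For classical L-BFGS, a conserved quantity shows that the slow behavior survives changes of the starting point.

**Proposition 4.7 (An open set of slow runs).** Let $b=1$ and $p\ge1$. For the objective of Theorem 4.1(i), every starting point in a neighborhood of $x_0$ gives

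$$\Delta_{k+1}\ge\frac{\Delta_k}{1+8\,(e^{4(p+1)\eta}-1)}>0\qquad\text{for all }k\ge k_0 .$$

*Proof.* The first $k_0$ iterations depend continuously on the starting point. By Proposition 4.6(i) and Lemma 4.2, a nearby run is plain from $N$ on. At $k_0$, it has clean memory and a state near $\psi^p(\theta^*)$.

All masses are now scalars. Put $Y_0=S-w^2$. Formula (4.3) reduces to

$$\rho^{-2}-1=\frac{(1+w^2)^2}{w^2Y_0}.$$

Consider

$$\mathcal I\triangleq\frac{w^2}{(1+w^2)^2}\,Y_0Y_1\cdots Y_p=\frac{Y_1\cdots Y_p}{\rho^{-2}-1}.$$

One iteration replaces $(w,Y_0,\dots,Y_p)$ by $(w',Y_1,\dots,Y_p,S-w'^2)$. Since $\rho(w',S)=\rho(w,S)$, the value of $\mathcal I$ is unchanged. It stays positive, so all later states are regular. By the AM–GM inequality, each of them satisfies

$$\rho^{-2}-1\le(\Lambda/p)^p/\mathcal I .$$

At $\psi^p(\theta^*)$, we have $w^2=\lambda/(\lambda+2)$, and every $Y_j$ equals $Y=\lambda-w^2\ge w^2$. Hence $\Lambda\le(p+2)Y$ and $\mathcal I=Y^p/(\Omega^2-1)$. The bound above is then at most $e^2(\Omega^2-1)$, and it is at most $8(\Omega^2-1)$ for nearby states. Finally, $\Omega^2\le e^{4(p+1)\eta}$. $\square$

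We can now combine the two sides.

**Corollary 4.8 (The threshold).** Fix $b,r\ge1$, $q\ge0$, $0<\mu<1<L$, and Wolfe constants with $c_1<\frac12$. Consider all runs of Algorithm 1 with seed $I$ and Wolfe steps on problems (1.1) in any dimension, where $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and $\|C\|=1$.

(i) The halving times are bounded uniformly in $\eta$ **if and only if $b>r$**.

(ii) Let $b\le r$, with $b=1$ or $q$ even. Let $K(\eta,\epsilon)$ be the worst-case number of iterations needed to reach $\Delta_k\le\epsilon\Delta_0$. For all sufficiently small $\eta$,

$$\frac1{4(p+1)\eta}\le\liminf_{\epsilon\to0}\frac{K(\eta,\epsilon)}{\ln(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{K(\eta,\epsilon)}{\ln(1/\epsilon)}\le\frac{(p+1)L^2}{c_0\mu}\Big(1+\frac1\eta\Big).$$

*Proof.* The upper bounds are Theorem 3.4 and Proposition 3.5.

For small $\epsilon_0$, the problems of Theorem 4.1 belong to the class. They satisfy $(1-\epsilon_0)A\preceq\nabla^2h\preceq(1+\epsilon_0)A$. An exact line search therefore decreases $h$ by at least $\frac{1-\epsilon_0}{2(1+\epsilon_0)}|g_k^\top s_k|$, and it gives $g_{k+1}^\top s_k=0$. So it is a Wolfe step when $\epsilon_0$ is small, and Theorem 4.1 supplies the lower bounds. $\square$

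## 5. Concluding remarks

Limited-memory BFGS with a constant seed is insensitive to $r$ stiff directions exactly when it discards pairs less often than once every $r$ iterations. The number of pairs retained does not move this threshold. Classical L-BFGS discards a pair at every iteration, so it is on the wrong side already for $r=1$. Discarding in blocks corrects this without extra storage or extra work per iteration.

Our results have four limitations.

- For $2\le b\le r$ with $q$ odd, we prove that the halving time is unbounded, but we do not determine its order.
- The lower bounds are worst-case statements about the undamped method. Its first $k_0$ iterations make rapid progress, so Corollary 4.8(ii) is asymptotic in $\epsilon$.
- The upper bounds use a constant seed. We do not know whether they extend to the standard scaling.
- We have not treated inequality constraints, whose stiff directions switch on and off along the run.
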